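# Rare-Event Exploration via Higher-Order Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy cover should visit whatever any single policy can visit. We ask how long this takes for a rare event, one that the best policy reaches with probability $v$. The $L_1$-Coverage objective of Amortila, Foster, and Krishnamurthy guarantees order $1/v^2$ episodes. The $L_q$ objectives that would do better are unattainable under coverability. We show that *every* finite $q$ is attainable under pushforward coverability. With pushforward coverability $C$ and $A$ actions, the worst-case answer is $C\,\Gamma(v)/v$, up to replacing $C$ by $C-2$, where

$$\Gamma(v)=\min_{q\in\mathbb N}A^{(q+1)/2}v^{-1/q}=A^{\Theta(1)}\exp\sqrt{2\log A\,\log(1/v)} .$$

1. *Intrinsic complexity.* The optimal $L_q$-Coverage is at most $CA^{(q+1)/2}$, and can be as large as $(C-1)A^{(q+1)/2}$.
2. *Planning.* A cover within a logarithmic factor of the optimal rate can be computed with $\widetilde O(C\,\Gamma(v))$ calls to a planner. For fixed $A$, this is subpolynomial in $1/v$.
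3. *Exploration.* In an unknown MDP from a class $\mathcal M$, maximum likelihood and planning recover a constant fraction of any optimal value $v$ from $\widetilde O(\mathrm{poly}(H)\,C\,\Gamma(v)\log|\mathcal M|/v)$ reward-free episodes. This is minimax optimal up to the horizon and logarithmic factors. Under coverability alone, order $1/v^2$ episodes are necessary.

## 1 Introduction

In some sparse-reward problems, even the best policy succeeds with only a small probability $v$. An agent that knew this policy would see one success every $1/v$ episodes. An agent that explores before the reward is revealed has to divide its effort among all the events that might later matter.

Amortila et al. (2024) give a general way to divide this effort in large state spaces. Their *$L_1$-Coverage* objective scores a distribution $p$ over policies by the mean of the occupancy ratio $d^\pi/d^p$ under the worst policy $\pi$. Its optimal value is at most the coverability coefficient $C_\infty$ of Xie et al. (2023). The resulting guarantee passes through the Cauchy–Schwarz inequality, so it squares small probabilities. An event that some policy reaches with probability $v$ is promised only probability $v^2/C_\infty$.

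Bounding a higher moment of the ratio would reduce this loss. Amortila et al. (2024, Section 7.3) consider that option and rule it out: coverability does not bound the optimal $L_q$-Coverage for any $q>1$. Tabular and low-rank MDPs do have covers that lose only a constant factor, but the construction uses their finite dimension. This leads to our question.

> *Without low-rank structure, must exploration square the probability of a rare event?*

**Contributions.** The answer separates the two structural conditions under which Amortila et al. (2024) plan. Under coverability, the square is necessary. Under *pushforward coverability* $C_{\mathsf{push}}$, it can be removed almost entirely. The table gives the worst-case expected number of episodes that the best cover needs to see the event. Note that $C_{\mathsf{push}}\le C$ implies $C_\infty\le CA$.

| Assumption | Previous upper bound | This paper |
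|---|---|---|
| Rank $r$ | $rA/v$ (Huang et al., 2023) | |
| $C_{\mathsf{push}}\le C$ | $CA/v^2$ (Amortila et al., 2024) | between $(C-2)\Gamma(v)/v$ and $C\,\Gamma(v)/v$ |
| $C_\infty\le CA$ | $CA/v^2$ (Amortila et al., 2024) | at least $(C-2)A/v^2$ |

For fixed $A$, the overhead $\Gamma(v)$ grows more slowly than every power of $1/v$ and faster than every power of $\log(1/v)$.

The improvement cannot be seen within a single layer. We show that each transition supplies one more moment: an $L_q$ cover of layer $h-1$ implies an $L_{q+1}$ cover of layer $h$ (Theorem 3.1). We then give a planning algorithm that works on several consecutive layers at once (Theorem 4.1). For the original $L_1$-Coverage objective with parameter $\varepsilon$, it reduces the number of planner calls from $1/\varepsilon$ to $C\varepsilon^{-o(1)}$ (Corollary 4.1).

The same algorithm, run on a maximum likelihood estimate, learns an unknown MDP to squared Hellinger error $\gamma$ under every policy from $\gamma^{-1-o(1)}$ episodes (Theorem 5.1). This gives *first-order* guarantees, which improve as the optimal value shrinks. To our knowledge they are the first under a coverability assumption. The factor $C\,\Gamma(v)$ is necessary for every cover and every learning algorithm (Theorems 6.1 and 6.2).

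**Paper organization.** Section 2 sets up the problem and Section 3 bounds $L_q$-Coverage. Sections 4 and 5 treat planning and online exploration, and Section 6 gives the lower bounds. Related work and all proofs are in the appendix.

## 2 Policy Covers and Discovery Times

We consider reward-free MDPs with horizon $H$, a finite state space $\mathcal X$, and an action space $\mathcal A$ of size $A\ge2$. None of our bounds depends on $|\mathcal X|$. We write $z_h=(x_h,a_h)$, so that $x_{h+1}\sim P_h(\cdot\mid z_h)$. By convention, each layer $k\le0$ consists of a single dummy state, and $P_0$ is the initial distribution.

Policies are Markov and may be randomized and non-stationary. An *ensemble* $p$ is a distribution over policies, sampled once per episode. We write $d_h^\pi(z)$ and $d_h^\pi(x)$ for the laws of $z_h$ and $x_h$ under $\pi$, and likewise $d^p_h$ for ensembles. The policy $\pi^{[k]}$ follows $\pi$ before layer $k$ and acts uniformly from layer $k$ on.

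**Structural parameters.** Let $\bar P_h(x)=\max_zP_{h-1}(x\mid z)$. Coverability and pushforward coverability are

$$C_\infty=\max_h\sum_z\max_\pi d_h^\pi(z),\qquad C_{\mathsf{push}}=\max_h\sum_x\bar P_h(x).$$

These are the closed forms of the usual infima over a reference distribution. Pushforward coverability does not require finite rank. For example, $C_{\mathsf{push}}\le C$ whenever $P_h(x\mid z)=\langle\phi_h(z),\psi_h(x)\rangle$ with $\|\phi_h\|\le1$ and $\sum_x\|\psi_h(x)\|_*\le C$, for any pair of dual norms in any dimension.

**Definition 2.1 (Discovery time).** For an ensemble $p$ and $v\in(0,1]$, let

$$\mathsf{Hit}_h(p;v)=\max\Big\{\frac1{d_h^p(B)}\ :\ B\subseteq\mathcal X\times\mathcal A,\ \ \max_\pi d_h^\pi(B)\ge v\Big\}.$$

This is the expected number of episodes until $p$ first visits $B$, for the worst event $B$ that some policy reaches with probability at least $v$.

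**The rate function.** For $v\in(0,1]$, define

$$\Gamma(v)=\min_{q\in\{1,2,\dots\}}A^{(q+1)/2}\,v^{-1/q}.$$

The minimum is attained at the integer $q=q(v)\ge1$ with $q(q-1)/2\le\log_A(1/v)<q(q+1)/2$. Both $q(\cdot)$ and $\Gamma$ are nonincreasing. Appendix B verifies that

$$A^{q(v)}\le\Gamma(v)<A^{q(v)+1},\qquad q(v)\le1+\sqrt{2\log_A(1/v)},\qquad \Gamma(v/s)\le s\,\Gamma(v)\ \ (s\ge1),\tag{1}$$

and that

$$\sqrt A\ \le\ \Gamma(v)\,e^{-\sqrt{2\log A\log(1/v)}}\ \le\ A.\tag{2}$$

## 3 The $L_q$-Coverage Objective

For $q\ge1$, the *$L_q$-Coverage* of an ensemble is

$$\Psi_h^{(q)}(p)=\sup_\pi\ \mathbb E^\pi\bigg[\Big(\frac{d_h^\pi(z_h)}{d_h^p(z_h)}\Big)^q\bigg]^{1/q}\in[1,\infty].$$

The objective of Amortila et al. (2024) is $\Psi_{h,\varepsilon}(p)=\sup_\pi\mathbb E^\pi[d_h^\pi/(d_h^p+\varepsilon d_h^\pi)]$. At $\varepsilon=0$ it equals $\Psi^{(1)}_h(p)$.

**Higher moments preserve small probabilities.**

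**Proposition 3.1 (Change of measure).** If $\Psi_h^{(q)}(p)<\infty$, then for every policy $\pi$ and every $g:\mathcal X\times\mathcal A\to\mathbb R_+$,

$$\big(\mathbb E^\pi[g(z_h)]\big)^{q+1}\le\|g\|_\infty\Big(\Psi_h^{(q)}(p)\,\mathbb E^p[g(z_h)]\Big)^q.$$

In particular, $\mathsf{Hit}_h(p;v)\le\Psi_h^{(q)}(p)\,v^{-1-1/q}$.

The square at $q=1$ already occurs in very small MDPs. Suppose one action leads to a special state with probability $v\le1/2$, and all other outcomes lead to a sink. Take that action with probability $v$, and act uniformly at the next layer. This ensemble has $L_1$-Coverage at most $2A$, yet it sees the special state with probability only $v^2$.

**Each transition supplies one more moment.**

**Lemma 3.1.** Suppose $C_{\mathsf{push}}\le C$, and let $h\ge2$ and $q\ge1$. For every ensemble $p$ there is an ensemble $p'$ with

$$\Psi_h^{(q+1)}(p')^{\,q+1}\le CA^{q+1}\cdot\Psi_{h-1}^{(q)}(p)^{\,q}.$$

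The same holds for $q=0$, with the last factor read as $1$.

The proof applies Proposition 3.1 to the transition kernel itself, one destination state at a time. This bounds the whole envelope $\max_\pi d_h^\pi(x)$, although the maximizing policy changes with $x$. An optimal design argument then turns the bound on the envelope into a higher moment for each single policy. Iterating gives our first main result.

**Theorem 3.1 (All moments are attainable).** Suppose $C_{\mathsf{push}}\le C$. For every layer $h$ and integer $q\ge1$, there is an ensemble $p$ with

$$\Psi_h^{(q)}(p)\le CA^{(q+1)/2}.$$

Consequently, for every $v\in(0,1]$ there is an ensemble $p$ with $\mathsf{Hit}_h(p;v)\le C\,\Gamma(v)/v$.

The case $q=1$ is the known bound $CA$. Each further moment costs a factor $\sqrt A$, and no further factor of $C$ or $H$.

## 4 Computing Higher-Order Covers: Efficient Planning

For algorithms it is convenient to control the tail of the occupancy ratio. We call $p$ a *$(K,\eta)$-cover* of layer $h$ if

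$$\big\|(d_h^\pi-K\,d_h^p)_+\big\|_1\le\eta\quad\text{for every policy }\pi,$$

where the norm sums over state-action pairs. Such a cover satisfies $\mathbb E^\pi[g]\le K\,\mathbb E^p[g]+\eta$ for every $g$ with values in $[0,1]$. Hence $\mathsf{Hit}_h(p;2\eta)\le K/\eta$.

### 4.1 Escape Events

Fix $\eta\in(0,1)$, and abbreviate $q=q(\eta)$ and $\Gamma=\Gamma(\eta)$. For $j\in[q]$, set

$$k_j=h-q+j,\qquad\lambda_j=A^{q-j+1},\qquad\eta_0=1,\qquad\eta_j=\eta_{j-1}\lambda_j/\Gamma .$$

By (1) the numbers $\eta_j$ are nonincreasing, and $\eta_q=A^{q(q+1)/2}/\Gamma^q=\eta$.

Given a list of policies $\mathcal L$, let $G_k(x)=\sum_{\sigma\in\mathcal L}d_k^\sigma(x)$. For a slack parameter $\kappa\ge1$, define the *escape events*

$$E^{\kappa}_{h,j}(\mathcal L)=\bigcap_{i=1}^j\Big\{\,G_{k_i}(x_{k_i})<\kappa\,\Gamma\eta_i\,P_{k_i-1}(x_{k_i}\mid z_{k_i-1})\,\Big\},\qquad 0\le j\le q.\tag{3}$$

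We omit $\kappa$ when it equals $1$, which is the only value the algorithms use. Each test in (3) compares a transition probability with the occupancy accumulated so far, as in the pushforward relaxation of Amortila et al. (2024). A trajectory escapes only if it passes several consecutive tests.

Let $I_h=\{k\ge1:h-q<k\le h\}$ and

$$D_h(\mathcal L)=\sum_{\sigma\in\mathcal L}\sum_{k\in I_h}d_h^{\sigma^{[k]}}.$$

The next two lemmas say that a policy that rarely escapes is covered, and that few policies can escape in succession.

**Lemma 4.1 (Relaxation).** In any MDP, if $\mathbb P^\pi(E_{h,j}(\mathcal L))\le\eta_j$ for all $j\in[q]$, then $\|(d_h^\pi-D_h(\mathcal L))_+\|_1\le\eta$.

**Lemma 4.2 (Potential).** Suppose $C_{\mathsf{push}}\le C$, and fix $h$ and $\kappa\ge1$. Let $\pi^1,\pi^2,\dots$ be any sequence of policies, and put $\mathcal L_t=(\pi^1,\dots,\pi^{t-1})$. At most $2\kappa^2qC\Gamma$ indices $t$ satisfy

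$$\mathbb P^{\pi^t}\big(E^\kappa_{h,j}(\mathcal L_t)\big)>\eta_j/\kappa\quad\text{for some }j\in[q].$$

The gain over a single test comes from the following observation. If the mass that passes the first $j-1$ tests is at most $\eta_{j-1}$, then one step later it lies below $\eta_{j-1}\bar P_{k_j}$, whatever the policy. The next test therefore faces a covering problem of total size $\eta_{j-1}C$ in place of $C$. The reductions in uncovered mass multiply across layers, while the numbers of policies add.

### 4.2 The Algorithm

The probability of $E_{h,j}(\mathcal L)$ is the value of a policy in an ordinary MDP: redirect each transition that fails its test to a sink, and pay reward $1$ at layer $k_j$ outside the sink. A *planner call* on $E_{h,j}(\mathcal L)$ returns a policy within $\eta_j/2$ of optimal for this problem, along with its value.

Setting up the call requires transition probabilities and the occupancies of the listed policies, as in Algorithm 2 of Amortila et al. (2024). Unlike their calls, ours also use the added sink.

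> **Algorithm 1: Cover computation via escape events**
>
> **Input:** layer $h$, accuracy $\eta\in(0,1)$. Start with $\mathcal L$ empty.
>
> 1. For each $j\in[q]$, call the planner on $E_{h,j}(\mathcal L)$.
> 2. If some call $j$ returns a policy of value greater than $\eta_j/2$, append one such policy to $\mathcal L$ and go to step 1.
> 3. Return $p_h=\mathrm{Unif}\big(\sigma^{[k]}:\sigma\in\mathcal L,\ k\in I_h\big)$, counted with multiplicity.

The algorithm needs neither $C$ nor a reference distribution.

**Theorem 4.1.** If $C_{\mathsf{push}}\le C$, Algorithm 1 makes at most $9q^2C\,\Gamma(\eta)$ planner calls and returns an $(8q^2C\,\Gamma(\eta),\eta)$-cover of layer $h$.

Here $q^2=O(1+\log_A(1/\eta))$, so the ratio is optimal up to a logarithmic factor by Theorem 6.1. Mixing such covers also gives a faster method for the original objective.

**Corollary 4.1.** If $C_{\mathsf{push}}\le C$ and $\varepsilon\in(0,1)$, an ensemble with $\Psi_{h,\varepsilon}(p)=O(CA\log^3(2A))$ can be computed with $O(C\,\Gamma(\varepsilon)\log^2(2/\varepsilon))$ planner calls.

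For comparison, Theorem 4.2 of Amortila et al. (2024) uses $1/\varepsilon$ calls to obtain the value $5CA\log(2/\varepsilon)$.

## 5 Efficient Model-Based Exploration via Higher-Order Coverage

Now the MDP $M^\star$ is unknown. The learner has a finite class $\mathcal M$ containing $M^\star$, and interacts in episodes without resets or rewards. We write $M(\pi)$ for the law of the trajectory, and $D_{\mathsf H}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ for the squared Hellinger distance.

### 5.1 Algorithm

We run Algorithm 1 on the current maximum likelihood estimate, for all layers at once. The list is kept when the estimate changes.

> **Algorithm 2: Exploration via escape events**
>
> **Input:** class $\mathcal M$, accuracy $\gamma\in(0,1)$, confidence $\delta\in(0,1/2)$. Set $\eta=\gamma/(21H)$ and $n=\lceil800H\log(|\mathcal M|/\delta)/\eta\rceil$. Start with $\mathcal L$ empty.
>
> 1. Let $\widehat M\in\mathcal M$ maximize the likelihood of all episodes so far.
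> 2. Let $\widehat E_{h,j}$ be the event $E_{h,j}(\mathcal L)$, with kernels and occupancies taken from $\widehat M$. For each $h\in[H]$ and $j\in[q]$, call the planner on $\widehat E_{h,j}$ in $\widehat M$.
> 3. If some call $(h,j)$ returns a policy of value greater than $\eta_j/2$, append one such policy $\pi$ to $\mathcal L$. Collect $n$ episodes from each of $\pi^{[1]},\dots,\pi^{[H]}$ and go to step 1.
> 4. Return $\widehat M$ and the ensembles $p_1,\dots,p_H$ defined in Algorithm 1.

### 5.2 Main Result

**Theorem 5.1.** Suppose $M^\star\in\mathcal M$ has $C_{\mathsf{push}}\le C$. With probability at least $1-\delta$, Algorithm 2 stops with a list of length

$$T=O\Big(HC\,\Gamma(\gamma/H^2)\sqrt{\log(2H/\gamma)}\Big),$$

having used

$$O\bigg(\frac{H^4\,C\,\Gamma(\gamma/H^2)\,\log(|\mathcal M|/\delta)}{\gamma}\sqrt{\log(2H/\gamma)}\bigg)$$

episodes. Its output satisfies

$$\sup_\pi D^2_{\mathsf H}\big(\widehat M(\pi),M^\star(\pi)\big)\le\gamma,$$

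and each $p_h$ is a $(4qT,3\gamma)$-cover of layer $h$ in $M^\star$.

Each iteration makes one maximum likelihood call and $Hq$ planner calls. The algorithm does not know $C$, and the other models in $\mathcal M$ need not be coverable.

**Application to downstream policy optimization.** Let $R$ be any reward function whose total along each trajectory lies in $[0,1]$. Let $J_R(\pi)$ be the value of $\pi$ in $M^\star$, and let $J_R^\star=\max_\pi J_R(\pi)$.

**Corollary 5.1 (First-order guarantee).** On the event of Theorem 5.1, simultaneously for all $R$, any optimal policy $\widehat\pi_R$ of $\widehat M$ satisfies

$$J_R^\star-J_R(\widehat\pi_R)\le4\sqrt{\gamma J_R^\star}.$$

In particular, take $\gamma=v/400$. Then $\widetilde O(H^4C\,\Gamma(v/H^2)\log(|\mathcal M|/\delta)/v)$ episodes suffice to attain $\frac45J_R^\star$ for every reward with $J_R^\star\ge v$.

The guarantees of Xie et al. (2023) and Amortila et al. (2024) are additive. At accuracy proportional to $v$, they scale as $v^{-2}$ for the optimistic algorithm of the former, and as $v^{-4}$ for the maximum likelihood algorithm of the latter. Both hold under the weaker assumption of bounded $C_\infty$, where Theorem 6.2 shows that $v^{-2}$ cannot be improved.

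**Overview of proof.** We apply Lemma 4.2 in the true MDP to the policies that the algorithm appends. For all but $T$ indices, the new policy rarely escapes in $M^\star$. Such a policy is covered by past data, so $\widehat M$ is accurate along it. We show that it then rarely escapes in $\widehat M$ either, and so could not have been appended.

## 6 Higher-Order Coverage: Lower Bounds

Our hard instances are trees in which each step may fall into a sink. Pushforward coverability allows a layer to be $A$ times wider than the last if the chance of surviving into it is $A$ times smaller. After $j$ such layers, the width has grown by $A^j$ and the total survival probability is $A^{-j(j+1)/2}$. This tradeoff is exactly the one in Theorem 3.1.

**Theorem 6.1 (Limits for covers).** Let $A\ge2$ and $C\ge3$ be integers. In each part, $h$ is the last layer.

(a) For every integer $q\ge1$, there is an MDP with $C_{\mathsf{push}}\le C$ in which every ensemble has $\Psi_h^{(q)}(p)\ge(C-1)A^{(q+1)/2}$.

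(b) For every $v\in(0,1]$, there is an MDP with $C_{\mathsf{push}}\le C$ in which every ensemble has $\mathsf{Hit}_h(p;v)\ge(C-2)\Gamma(v)/v$. In this MDP, every $(K,v/2)$-cover has $K\ge(C-2)\Gamma(v)/2$.

(c) For every $v\in(0,1]$, there is an MDP with $C_\infty\le CA$ in which every ensemble has $\mathsf{Hit}_h(p;v)\ge(C-2)A/v^2$.

The same rates bind adaptive algorithms, even when the reward is known in advance.

**Theorem 6.2 (Limits for learning).** Let $A\ge2$ and $C\ge4$ be integers, let $v\in(0,1]$, and let $\ell\ge4\log_2(CA/v)$ be an integer. There are a known reward and a class $\mathcal M$ with $\log_2|\mathcal M|\le5\ell/4$ such that:

- every model has $C_{\mathsf{push}}\le C$, horizon $O(\log(C/v))$, and optimal value $v$;
- any algorithm that returns a policy of value at least $4v/5$ with probability at least $2/3$ in every model needs an episode budget of at least
$$\frac{(C-2)\,\Gamma(v)\,\ell}{48\,v}.$$

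If $C_{\mathsf{push}}\le C$ is replaced by $C_\infty\le CA$, the statement holds with the bound $(C-2)A\ell/(48v^2)$.

Together with Corollary 5.1, this identifies the minimax sample complexity under pushforward coverability. Once $\log|\mathcal M|$ exceeds a constant multiple of $\log(CA/v)$, it is $C\,\Gamma(v)\log|\mathcal M|/v$, up to factors polynomial in $H$ and $\log(1/v)$.

## 7 Discussion and Open Problems

Coverability and pushforward coverability give similar guarantees for $L_1$-Coverage, but they differ sharply on rare events. The first forces a quadratic loss, and the second forces only the subpolynomial loss $\Gamma$. Three questions remain.

- Does one ensemble achieve $\mathsf{Hit}_h(p;v)=O(C\,\Gamma(v)/v)$ for all $v$ at once? Mixing the ensembles of Theorem 3.1 with weights $1/(q(q+1))$ loses a logarithmic factor.
- Is the rate of Corollary 5.1 attainable without a model class, for example under weight function realizability?
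- What is the best first-order *regret* under pushforward coverability? Our algorithm takes several uniform actions in a row, which a regret minimizer must pay for.

## Appendix A: Additional Related Work

**Coverage and optimal design.** Pushforward coverability derives from the pushforward concentrability of Xie and Jiang (2021). Liu et al. (2023) study $L_p$ versions of coverability in which the reference distribution need not be realized by policies. Realizing it is the difficulty here.

The first-order optimality step in Lemma 3.1 is standard in optimal design (Kiefer and Wolfowitz, 1960; Agarwal et al., 2014). Gu et al. (2026) use the same family of power potentials for tabular exploration with prescribed weights. Our contribution is the recursion across layers, which bounds the optimal potential independently of the state space.

**Policy covers.** In low-rank MDPs, barycentric spanners give covers with bounded occupancy ratios (Huang et al., 2023; Mhammedi et al., 2023). Golowich et al. (2024) build truncated covers greedily for sparse linear MDPs. With a single test, Lemma 4.2 is a version of the per-state potential argument of Xie et al. (2023) and Amortila et al. (2024).

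**Exploration with a fitted model.** Algorithm 2 follows the plug-in principle of Amortila et al. (2024). It measures novelty in the fitted model but runs the potential argument in the true one. We take this idea from work on low-rank MDPs by Uehara et al. (2022) and Huang and Cheng (2026). The latter also plan for a trajectory event, namely that *some* step is uncertain. Our events require several consecutive steps to be novel.

**First-order bounds and separations.** First-order guarantees are known for linear MDPs (Wagenmaker et al., 2022) and under $\ell_1$ eluder conditions (Wang et al., 2023; Wang et al., 2024). Theorem 6.2 shows that under pushforward coverability they must lose more than a polylogarithmic factor. Li (2026) separates all-policy from pushforward concentrability in a different respect, the horizon dependence of policy learning with resets.

## Appendix B: Technical Tools

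**The rate function.** Let $L=\log_A(1/v)$ and $f(q)=(q+1)/2+L/q$, so that $\log_A\Gamma(v)=\min_qf(q)$. We have $f(q+1)>f(q)$ exactly when $L<q(q+1)/2$. Hence $q(v)$ is a minimizer.

The inequalities defining $q=q(v)$ give $q\le f(q)<q+1$ and $(q-1)^2\le2L$. The last claim of (1) follows from $s^{1/q}\le s$. For (2), the AM–GM inequality gives $f\ge\frac12+\sqrt{2L}$, and the choice $q=\max\{1,\lceil\sqrt{2L}\rceil\}$ gives $f(q)\le1+\sqrt{2L}$.

The next two lemmas are known (Jayram, 2009; Agarwal et al., 2020; Foster et al., 2021, 2024). We include short proofs.

**Lemma B.1.** Let $M,M'$ have kernels $P,P'$, and put $e_h(z)=D_{\mathsf H}^2(P_h(\cdot\mid z),P'_h(\cdot\mid z))\in[0,2]$. For every policy $\pi$,

$$\frac14\max_{0\le h<H}\mathbb E^{M,\pi}[e_h(z_h)]\ \le\ D^2_{\mathsf H}(M(\pi),M'(\pi))\ \le\ 10\sum_{h=0}^{H-1}\mathbb E^{M,\pi}[e_h(z_h)].$$

**Proof.** Let $u,u'$ be the laws of $z_h$ in the two models. The triangle inequality and data processing give

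$$D_{\mathsf H}(u\otimes P_h,u\otimes P_h')\le D_{\mathsf H}(u\otimes P_h,u'\otimes P'_h)+D_{\mathsf H}(u',u)\le2D_{\mathsf H}(M(\pi),M'(\pi)).$$

Squaring proves the first inequality.

For the second, work under $M(\pi)$ and put $L_k=\prod_{h=0}^{k-1}\sqrt{P_h'(x_{h+1}\mid z_h)/P_h(x_{h+1}\mid z_h)}$. Then $\mathbb E[L_{k+1}\mid z_{1:k}]=L_k(1-e_k(z_k)/2)$, the process $L_k^2$ is a supermartingale, and the squared distance equals $2-2\mathbb E[L_H]$.

Let $\tau$ be the first $k$ with $L_k>2$, or $H$ if there is none. Then

$$\Delta:=2-2\mathbb E[L_\tau]=\sum_{k<H}\mathbb E\big[\mathbb 1\{k<\tau\}L_ke_k(z_k)\big]\le2\sum_{k<H}\mathbb E[e_k(z_k)].$$

Since $\mathbb E[L_\tau^2]\le1$, we have $\mathbb E[(L_\tau-1)^2]\le\Delta$. Also $L_\tau-L_H\le L_\tau\mathbb 1\{L_\tau>2\}\le2(L_\tau-1)^2$. Hence $2-2\mathbb E[L_H]\le5\Delta$. ∎

**Lemma B.2.** Let trajectories $o_i\sim M^\star(\sigma_i)$ be collected with adaptively chosen policies, and suppose $M^\star\in\mathcal M$. With probability at least $1-\delta$, for all $m$, every maximum likelihood estimate $\widehat M$ from the first $m$ trajectories satisfies

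$$\sum_{i\le m}D^2_{\mathsf H}(\widehat M(\sigma_i),M^\star(\sigma_i))\le2\log(|\mathcal M|/\delta).$$

**Proof.** For each $M\in\mathcal M$, the process

$$\prod_{i\le m}\sqrt{\frac{M(o_i\mid\sigma_i)}{M^\star(o_i\mid\sigma_i)}}\ \exp\Big(\tfrac12D_{\mathsf H}^2(M(\sigma_i),M^\star(\sigma_i))\Big)$$

is a nonnegative supermartingale, because $(1-y)e^y\le1$. By Ville's inequality and a union bound, with probability at least $1-\delta$ none of these processes ever exceeds $|\mathcal M|/\delta$. For $\widehat M$, the product of the likelihood ratios is at least $1$. ∎

## Appendix C: Proofs from Section 3

**Proof of Proposition 3.1.** Hölder's inequality with exponents $q+1$ and $(q+1)/q$ gives

$$\Big(\sum_zd_h^\pi g\Big)^{q+1}\le\Big(\sum_z\frac{(d_h^\pi)^{q+1}}{(d_h^p)^q}\Big)\Big(\sum_zd_h^p\,g^{1+1/q}\Big)^q\le\Psi_h^{(q)}(p)^q\,\|g\|_\infty\Big(\sum_zd_h^p\,g\Big)^q.$$

For the second claim, take $g=\mathbb 1_B$. ∎

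**Proof of Lemma 3.1.** For $q\ge1$, put $W=\Psi_{h-1}^{(q)}(p)^q$, which we may assume is finite. For $q=0$, put $W=1$ and let $p$ be the uniform policy. Let $m(x)=\max_\pi d_h^\pi(x)$ and $\nu(x)=d_h^p(x)$. All sums below run over the states with $m(x)>0$.

*Step 1: bounding the envelope.* Fix $x$ and apply Proposition 3.1 at layer $h-1$ to $g(z)=P_{h-1}(x\mid z)$. Here $\mathbb E^\pi[g]=d_h^\pi(x)$, $\mathbb E^p[g]=\nu(x)$, and $\|g\|_\infty=\bar P_h(x)$. Maximizing over $\pi$ gives

$$m(x)^{q+1}\le W\,\bar P_h(x)\,\nu(x)^q.$$

For $q=0$ this inequality is immediate. In both cases $\nu(x)>0$ wherever $m(x)>0$, so

$$\sum_x\frac{m(x)^{q+1}}{\nu(x)^q}\le CW.\tag{4}$$

*Step 2: optimal design.* The state occupancies of ensembles at layer $h$ form a compact convex set containing $\nu$. Over this set, let $u$ minimize $\sum_xm^{q+1}u^{-q}$ if $q\ge1$, or $-\sum_xm\log u$ if $q=0$. The objective is finite at $\nu$, so $u(x)>0$ wherever $m(x)>0$. Its derivative at $u$ in the direction $d_h^\pi-u$ is nonnegative. Therefore, for every $\pi$,

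$$\sum_xd_h^\pi(x)\Big(\frac{m(x)}{u(x)}\Big)^{q+1}\le\sum_x\frac{m(x)^{q+1}}{u(x)^q}\le CW.$$

The last step uses (4), together with the minimality of $u$ when $q\ge1$.

Let $p'$ realize $u$ and act uniformly at layer $h$. Then $d_h^\pi(x,a)/d_h^{p'}(x,a)\le A\,m(x)/u(x)$, which proves the lemma. ∎

**Proof of Theorem 3.1.** We show by induction on $q$ that each layer has an ensemble with $\Psi_h^{(q)}(p)^q\le C^qA^{q(q+1)/2}$. At $h=1$ the uniform policy has occupancy ratio at most $A$, which suffices for every $q$. For $h\ge2$, Lemma 3.1 gives the case $q=1$. It also gives the inductive step, since

$$CA^{q+1}\cdot C^qA^{q(q+1)/2}=C^{q+1}A^{(q+1)(q+2)/2}.$$

For the discovery time, apply Proposition 3.1 with $q=q(v)$. ∎

## Appendix D: Proofs from Section 4

We first bound the mass stopped by the $j$-th test. If $\mathbb P^\pi(E^\kappa_{h,j-1})\le\eta_{j-1}$, then for every state $x$,

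$$\mathbb P^\pi\big(E^\kappa_{h,j-1}\setminus E^\kappa_{h,j},\ x_{k_j}=x\big)\le\eta_{j-1}\cdot\frac{G_{k_j}(x)}{\kappa\Gamma\eta_j}=\frac{G_{k_j}(x)}{\kappa\lambda_j}.\tag{5}$$

Indeed, $E^\kappa_{h,j-1}$ is determined before the transition into layer $k_j$. A transition to $x$ fails the test only if its conditional probability is at most $G_{k_j}(x)/(\kappa\Gamma\eta_j)$.

**Proof of Lemma 4.1.** Partition the trajectories into $E_{h,q}$ and the events $E_{h,j-1}\setminus E_{h,j}$ for $j\in[q]$. The first part has probability at most $\eta_q=\eta$.

Consider part $j$, with $k_j\ge1$. After reaching $x_{k_j}=x$, the policy takes $q-j+1$ actions up to and including $a_h$. The conditional law of $z_h$ is therefore at most $\lambda_j$ times its law under uniform actions. By (5), part $j$ contributes to $d_h^\pi(z)$ at most

$$\sum_xG_{k_j}(x)\,\mathbb P^{\mathrm{unif}}(z_h=z\mid x_{k_j}=x)=\sum_{\sigma\in\mathcal L}d_h^{\sigma^{[k_j]}}(z).$$

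These contributions sum to $D_h(\mathcal L)$.

It remains to treat tests at dummy layers $k_j\le0$, which are deterministic. If they all pass, their parts are empty. Otherwise the first failing test accounts for all the probability, and (5) gives $|\mathcal L|\ge\lambda_j\ge A^h$. In that case $1\in I_h$, so $d_h^\pi\le A^hd_h^{\mathrm{unif}}\le D_h(\mathcal L)$. ∎

**Proof of Lemma 4.2.** Let $\mathcal T_j$ be the set of indices $t$ for which $j$ is the smallest value satisfying the displayed inequality. For $t\in\mathcal T_j$, we have $\mathbb P^{\pi^t}(E^\kappa_{h,j-1}(\mathcal L_t))\le\eta_{j-1}$. Write $k=k_j$ and

$$s_t(x)=\mathbb P^{\pi^t}\big(E^\kappa_{h,j}(\mathcal L_t),\ x_k=x\big).$$

Then

$$\sum_xs_t(x)>\eta_j/\kappa,\qquad s_t(x)\le d_k^{\pi^t}(x),\qquad s_t(x)\le\eta_{j-1}\bar P_k(x)\le\Gamma\eta_j\bar P_k(x).$$

If $s_t(x)>0$, some transition into $x$ passes the $j$-th test. Hence

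$$\sum_{i\in\mathcal T_j,\ i<t}s_i(x)\le\sum_{i<t}d_k^{\pi^i}(x)<\kappa\Gamma\eta_j\bar P_k(x).$$

So the running sum at $x$ grows only while it is below $\kappa\Gamma\eta_j\bar P_k(x)$, and each increment is at most $\Gamma\eta_j\bar P_k(x)$. It follows that

$$\sum_{t\in\mathcal T_j}s_t(x)\le2\kappa\Gamma\eta_j\bar P_k(x).$$

Summing over $x$ gives $|\mathcal T_j|\,\eta_j/\kappa\le2\kappa\Gamma\eta_jC$. Summing the resulting bound on $|\mathcal T_j|$ over $j$ completes the proof. ∎

**Proof of Theorem 4.1.** Each appended policy satisfies $\mathbb P^\pi(E^2_{h,j})\ge\mathbb P^\pi(E_{h,j})>\eta_j/2$ for some $j$. Lemma 4.2 with $\kappa=2$ gives $|\mathcal L|\le8qC\Gamma$. The number of calls is $q(|\mathcal L|+1)\le9q^2C\Gamma$.

At termination, the planner's tolerance ensures that $\mathbb P^\pi(E_{h,j})\le\eta_j$ for all $\pi$ and $j$. Thus Lemma 4.1 applies to every policy. In particular $\mathcal L$ is nonempty, since $\eta<1$. Finally, $D_h(\mathcal L)=|\mathcal L||I_h|\,d_h^{p_h}\le8q^2C\Gamma\,d_h^{p_h}$. ∎

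**Proof of Corollary 4.1.** Let $S=\lceil\log_2(1/\varepsilon)\rceil$ and $q_s=q(2^{-s})$. For each $s\in[S]$, compute a $(K_s,2^{-s})$-cover $p^s$ with $K_s=8q_s^2C\,\Gamma(2^{-s})$. The bound on the number of calls follows from Theorem 4.1 and (1). Let $p$ be a mixture that gives $p^s$ weight at least $1/(s(s+1))$.

Fix $\pi$, and put $Y=d_h^\pi(z_h)/d_h^p(z_h)$ and $\tau_s=2s(s+1)K_s$. On $\{Y>\tau_s\}$ we have $K_sd_h^{p^s}<d_h^\pi/2$. The cover property then gives $\mathbb P^\pi(Y>\tau_s)\le2^{1-s}$. Splitting according to the first $s$ with $Y\le\tau_s$,

$$\mathbb E^\pi[\min\{Y,1/\varepsilon\}]\le\tau_1+\sum_{s=2}^S2^{2-s}\tau_s+\frac{2^{1-S}}{\varepsilon}\le2+64C\sum_{s\ge1}s(s+1)\,q_s^2\,2^{-s}\Gamma(2^{-s}).$$

The supremum of the left side over $\pi$ bounds $\Psi_{h,\varepsilon}(p)$. We split the last sum in two.

- If $s<\log_2A$, then $q_s=1$ and $2^{-s}\Gamma(2^{-s})=A$. These terms sum to $O(A\log^3(2A))$.
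- If $s=\log_2A+y$ with $y\ge0$, then $q_s\le1+\sqrt{2+2y}$. Taking $q=2$ in the definition of $\Gamma$ gives $2^{-s}\Gamma(2^{-s})\le A2^{-y/2}$. These terms sum to $O(A\log^2(2A))$. ∎

## Appendix E: Proofs from Section 5

**Proof of Theorem 5.1.** Let $\pi^1,\pi^2,\dots$ be the appended policies, and let $\mathcal L_t=(\pi^1,\dots,\pi^{t-1})$. Put $\xi=\eta/(400H)$. Hats mark quantities computed in the estimate $\widehat M$ of iteration $t$, and stars mark those computed in $M^\star$.

By Lemma B.2 and the choice of $n$, with probability at least $1-\delta$, every iteration satisfies

$$\sum_{\sigma\in\mathcal L_t}\sum_{k=1}^HD^2_{\mathsf H}\big(\widehat M(\sigma^{[k]}),M^\star(\sigma^{[k]})\big)\le\xi.\tag{6}$$

We work on this event. Let $e_h(z)=D_{\mathsf H}^2(\widehat P_h(\cdot\mid z),P_h^\star(\cdot\mid z))$.

*Step 1: the estimate is accurate along covered policies.* Let $M$ be either $\widehat M$ or $M^\star$, and let $\zeta<1$. Suppose that a policy $\pi$ satisfies

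$$\Big\|\Big(d_h^{M,\pi}-\sum_{\sigma\in\mathcal L_t}\sum_{k=1}^Hd_h^{M,\sigma^{[k]}}\Big)_+\Big\|_1\le\zeta\quad\text{for all }h\in[H].\tag{7}$$

For $1\le h<H$, the first inequality of Lemma B.1, together with (6) and $e_h\le2$, gives $\mathbb E^{M,\pi}[e_h]\le4\xi+2\zeta$. Condition (7) forces $\mathcal L_t$ to be nonempty, so also $e_0\le4\xi$. Hence

$$\sum_{h=0}^{H-1}\mathbb E^{M,\pi}[e_h]\le H(4\xi+2\zeta).\tag{8}$$

*Step 2: few indices are exceptional.* Call the index $t$ of an appended policy *regular* if both of the following hold in $M^\star$:

- (i) $\mathbb P^{\star,\pi^t}(E^{\star,16}_{h,j}(\mathcal L_t))\le\eta_j/16$ for all $h\in[H]$ and $j\in[q]$;
- (ii) $\pi^t$ satisfies (7) with $\zeta=\xi$.

By Lemma 4.2 with $\kappa=16$, condition (i) fails for at most $512H\,q(\eta)\,C\,\Gamma(\eta)$ indices. For (ii), repeat the construction of Section 4.1 with $\xi$ in place of $\eta$. Lemma 4.2 with $\kappa=1$ and Lemma 4.1 show that (ii) fails for at most $2H\,q(\xi)\,C\,\Gamma(\xi)$ indices. Lemma 4.2 holds for every sequence, so adaptivity causes no difficulty. In total, at most $514H\,q(\xi)\,C\,\Gamma(\xi)$ indices are not regular.

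*Step 3: no index is regular.* Suppose $t$ is regular, and write $\pi=\pi^t$. By (ii), (8), and Lemma B.1,

$$\sum_{h=0}^{H-1}\mathbb E^{\star,\pi}[e_h]\le6H\xi,\qquad D^2_{\mathsf H}(\widehat M(\pi),M^\star(\pi))\le60H\xi.\tag{9}$$

Fix $h$ and $j$. We compare the escape tests of the two models, which can differ in two ways.

First, let $F$ be the event that some transition of the trajectory has $\widehat P>4P^\star$. For such a transition, $P^\star\le(\sqrt{\widehat P}-\sqrt{P^\star})^2$. So (9) gives $\mathbb P^{\star,\pi}(F)\le6H\xi$.

Second, let $B_k=\{x:G_k^\star(x)>4\widehat G_k(x)\}$, which is empty for $k\le0$. The policies $\sigma$ and $\sigma^{[k]}$ induce the same law of $x_k$. The map $(a,b)\mapsto(\sqrt a-\sqrt b)^2$ is subadditive, so data processing and (6) give

$$G_k^\star(B_k)\le4\sum_x\Big(\sqrt{G_k^\star(x)}-\sqrt{\widehat G_k(x)}\Big)^2\le4\xi.$$

Now take a trajectory in $\widehat E_{h,j}$ that lies in neither $F$ nor $E^{\star,16}_{h,j}$. Let $i\le j$ be the first test of $E^{\star,16}_{h,j}$ that it fails. At that transition,

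$$\widehat G_{k_i}(x_{k_i})<\Gamma\eta_i\widehat P\le4\Gamma\eta_iP^\star\le\tfrac14G^\star_{k_i}(x_{k_i}),$$

so $x_{k_i}\in B_{k_i}$. By (i), we may apply (5) in $M^\star$ with $\kappa=16$. Since $\sum_i1/\lambda_i\le1$, these trajectories have total probability at most

$$\sum_{i\le j}\frac{G_{k_i}^\star(B_{k_i})}{16\lambda_i}\le\frac\xi4.$$

Altogether, $\mathbb P^{\star,\pi}(\widehat E_{h,j})\le\eta_j/16+7H\xi$. We move back to $\widehat M$ using the inequality

$$a\le2b+2(\sqrt a-\sqrt b)^2\qquad(a,b\ge0).\tag{10}$$

Summing (10) over the trajectories in $\widehat E_{h,j}$ and using (9),

$$\widehat{\mathbb P}^{\pi}(\widehat E_{h,j})\le\frac{\eta_j}8+14H\xi+120H\xi=\frac{\eta_j}8+\frac{134}{400}\,\eta<\frac{\eta_j}2.$$

This holds for all $h$ and $j$, contradicting the rule by which $\pi^t$ was appended.

Hence the algorithm stops with $T\le514H\,q(\xi)\,C\,\Gamma(\xi)$, having used $THn$ episodes. Since $\xi=\gamma/(8400H^2)$, the stated bounds follow from (1).

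*Step 4: the output.* At termination, $\widehat{\mathbb P}^\pi(\widehat E_{h,j})\le\eta_j$ for all $\pi$, $h$, and $j$. Lemma 4.1 needs no coverability, so it applies in $\widehat M$ and gives

$$\|(\widehat d_h^\pi-\widehat D_h(\mathcal L))_+\|_1\le\eta.$$

Thus every policy satisfies (7) in $\widehat M$ with $\zeta=\eta$. By (8) and Lemma B.1,

$$D^2_{\mathsf H}(\widehat M(\pi),M^\star(\pi))\le10H(4\xi+2\eta)\le21H\eta=\gamma.$$

For the covers, (10) shows that $d_h^{\star,\pi}\le2\widehat d_h^\pi$ up to mass $2\gamma$. With (6), it also shows that $\widehat D_h\le2D_h^\star$ up to mass $2\xi$. Combining the three comparisons,

$$\|(d_h^{\star,\pi}-4D_h^\star)_+\|_1\le2\gamma+2\eta+4\xi\le3\gamma.$$

Since $D_h^\star\le qT\,d_h^{\star,p_h}$, the proof is complete. ∎

**Proof of Corollary 5.1.** Let $\widehat J_R$ denote values in $\widehat M$. The quantity $\sqrt{J_R(\pi)}$ is the $\ell_2$ norm of $\sqrt{M^\star(\pi)}$, weighted by the total reward. The weights lie in $[0,1]$, so the triangle inequality gives $|\sqrt{J_R(\pi)}-\sqrt{\widehat J_R(\pi)}|\le\sqrt\gamma$ for all $\pi$. By the optimality of $\widehat\pi_R$ in $\widehat M$,

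$$\sqrt{J_R^\star}-\sqrt{J_R(\widehat\pi_R)}\le2\sqrt\gamma.$$

Multiply by $\sqrt{J_R^\star}+\sqrt{J_R(\widehat\pi_R)}\le2\sqrt{J_R^\star}$. ∎

## Appendix F: Proofs from Section 6

**The construction.** Take node sets $V_1,\dots,V_h$ with $|V_1|=1$ and $|V_{k+1}|\le A|V_k|$. Fix surjections $V_k\times\mathcal A\to V_{k+1}$ and survival probabilities $\rho_1,\dots,\rho_h\in(0,1]$. The initial state is the node of $V_1$ with probability $\rho_1$. A pair in $V_k\times\mathcal A$ moves to its image with probability $\rho_{k+1}$. All remaining probability goes to an absorbing sink. Then

$$C_{\mathsf{push}}\le1+\max_k\rho_k|V_k|,\qquad C_\infty\le A\Big(1+\max_k\rho_1\cdots\rho_k|V_k|\Big).$$

Let $N=A|V_h|$ and $c=C-1$. We use two instances, each with $\rho_1\cdots\rho_h=v$ and $h=O(\log(C/v))$.

*Instance I.* Let $q=q(v)$ and $b=\Gamma(v)/A^q$, so that $1\le b<A$. For $k\le h_0:=1+\lceil\log_Ac\rceil$, set $|V_k|=\min\{A^{k-1},c\}$ and $\rho_k=1$. Let $h=h_0+q$, and for $j\in[q]$ set

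$$|V_{h_0+j}|=\lfloor cb\rfloor A^{j-1},\qquad\rho_{h_0+j}=\frac1{bA^{j-1}}.$$

Then $C_{\mathsf{push}}\le C$, and the product of the $\rho_k$ is $b^{-q}A^{-q(q-1)/2}=v$. Moreover,

$$N=\lfloor cb\rfloor A^q\ge(c-1)bA^q=(C-2)\Gamma(v).$$

*Instance II.* Set $\rho_1=v$ and $\rho_k=1$ for $k\ge2$. Set $|V_k|=\min\{A^{k-1},\lfloor c/v\rfloor\}$, and let $h$ be the first layer of size $\lfloor c/v\rfloor$. Then $C_\infty\le CA$ and $N\ge(C-2)A/v$.

In both instances, $|V_h|\ge c$ and $N\le CA/v$.

**Proof of Theorem 6.1.** Every ensemble puts total mass $v$ on the $N$ pairs in $V_h\times\mathcal A$. So some pair $z$ has $d_h^p(z)\le v/N$. By surjectivity, a fixed action sequence reaches $z$ with probability $v$. Therefore

$$\mathsf{Hit}_h(p;v)\ge N/v\qquad\text{and}\qquad\Psi_h^{(q)}(p)\ge v^{1/q}N.$$

If $p$ is a $(K,v/2)$-cover, then $v-Kv/N\le v/2$, so $K\ge N/2$. Parts (b) and (c) follow from Instances I and II.

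For (a), use Instance I with $v=A^{-q(q-1)/2}$. Then $q(v)=q$, $b=1$, and $N=cA^q$. Hence $v^{1/q}N=(C-1)A^{(q+1)/2}$. ∎

**Proof of Theorem 6.2.** Use Instance I for the first claim and Instance II for the second.

*The model class.* When the trajectory enters a node of $V_h$, append to the state a fresh uniform *context* $y\in\mathbb F_2^\ell$. This changes neither coverability parameter. Add a last layer consisting of the sink and a winning state with reward $1$. Having only two states, it respects both bounds.

Label $2\lfloor A/2\rfloor$ of the actions by pairs $(i,\beta)$ with $i\in[\lfloor A/2\rfloor]$ and $\beta\in\mathbb F_2$. At layer $h$, any remaining action leads to the sink. An *arm* is a pair $\alpha=(u,i)$ with $u\in V_h$. It is *pulled* by playing $(i,\beta)$ in a state $(u,y)$. The number of arms $N'$ satisfies

$$\max\{3,N/3\}\le N'\le2^{\ell/4}.$$

For each arm $\alpha$ and each $\theta\in\mathbb F_2^\ell$, define a model $M_{\alpha,\theta}$. In it, a pull of $\alpha$ wins exactly when $\beta=\langle\theta,y\rangle$, and a pull of any other arm wins with probability $1/2$. There are $N'2^\ell\le2^{5\ell/4}$ such models, each with optimal value $v$.

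Let $w_\alpha(\pi)$ be the probability that $\pi$ pulls $\alpha$, given that it reaches $V_h$. This does not depend on the model, and $\sum_\alpha w_\alpha(\pi)\le1$. The value of $\pi$ in $M_{\alpha,\theta}$ is at most $v(1+w_\alpha(\pi))/2$. A successful output $\widehat\pi$ must therefore have $w_\alpha(\widehat\pi)>1/2$, which holds for at most one arm.

*Comparison with a null model.* Suppose the algorithm uses at most $N'\ell/(16v)$ episodes. Let $Q_0$ be the law of its transcript and output when every pull wins with probability $1/2$. Let $Q_\alpha$ be the law in $M_{\alpha,\theta}$ with $\theta$ uniform. Let $F_\alpha$ be the event that the contexts at the pulls of $\alpha$ are linearly independent.

For a transcript in $F_\alpha$ with $m$ pulls of $\alpha$, the observed outcomes impose $m$ independent linear equations on $\theta$. These hold with probability $2^{-m}$, which is also the probability of those outcomes in the null model. Hence $Q_\alpha$ and $Q_0$ agree on $F_\alpha$, and

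$$Q_\alpha\big(w_\alpha(\widehat\pi)>\tfrac12\big)\le Q_0\big(w_\alpha(\widehat\pi)>\tfrac12\big)+Q_0(F_\alpha^c).$$

*Bounding the last term.* The expected number of episodes that reach $V_h$ is at most $N'\ell/16$. By Markov's inequality, the $Q_0$-probability that $\alpha$ is pulled more than $\ell/2$ times is at most $1/8$ on average over $\alpha$.

If $F_\alpha$ fails with at most $\ell/2$ pulls, then some fresh context fell in the span of the at most $\ell/2$ earlier contexts of $\alpha$. A union bound over the episodes that reach $V_h$ bounds this probability by

$$\frac{N'\ell}{16}\,2^{-\ell/2}\le\frac{\ell\,2^{-\ell/4}}{16}\le\frac18,$$

where we used $\ell\ge12$.

Averaging over $\alpha$, the success probability is at most $1/N'+1/4\le7/12<2/3$. A successful algorithm therefore needs more than $N'\ell/(16v)\ge N\ell/(48v)$ episodes. Substituting the two lower bounds on $N$ completes the proof. ∎
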